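# Sharpness-Aware Minimization Can Hallucinate Minimizers at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A *hallucinated minimizer* is a non-stationary point at which Sharpness-Aware Minimization (SAM) stops moving and its surrogate loss is locally minimal. Park, Jang, Ryu and Yang proved that such points exist, for some interval of large perturbation radii, when the loss has a minimizer and a suitable local maximizer. Standard network losses, however, have no such maximizer. We show that none is needed: one non-contractible sublevel set suffices, and weight-space symmetry supplies one for networks of any depth. We then remove the restriction on the radius. For two-layer least-squares networks, at **every** radius $\rho>0$, SAM with a small step size converges from an open set of initializations to hallucinated minimizers of arbitrarily large loss. Width $2\lceil n/p\rceil+3$ suffices for $n>p$ inputs in general position in $\mathbb R^p$, whatever the labels. This holds for GELU and SiLU, and for tanh when the inputs are affinely dependent. For almost all labels, the condition for tanh is also necessary.

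## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) favors flat minima by taking its gradient at a nearby point in the uphill direction. For a loss $f:\mathbb R^d\to\mathbb R$ and a radius $\rho>0$, the full-batch iteration is

$$
x_{k+1}=x_k-\eta\nabla f(x_k^+),\qquad x^+:=x+\rho\,u(x),\qquad u(x):=\frac{\nabla f(x)}{\|\nabla f(x)\|}. \tag{1}
$$

If $x^+$ is a minimizer of $f$, the iteration stops at $x$, however large $f(x)$ may be. Park et al. (2025) call such points hallucinated minimizers. Their main theorem gives an interval of radii at which these points exist, provided that $f\in C^1$ has a global minimizer $x_\star$ and an isolated local maximizer $x^\bullet$. The radii they construct are at least $\|x_\star-x^\bullet\|$. For real-analytic $f$, they also allow a bounded local maximizer set.

**Two gaps in the existing theory.** First, the maximizer hypothesis fails for standard network losses, because they are convex in the output bias (Proposition 2.4). The theorem therefore does not account for the hallucinated minimizers observed in networks. Second, it concerns one unspecified interval of large radii. This leaves open whether a suitable choice of $\rho$, such as a small one, eliminates the phenomenon.

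**Our results.** We address both gaps. The existence results follow how a critical value changes as a ball around $x_\star$ grows. The result for every radius uses a construction in which three neurons create a stable hallucinated minimizer along one direction of output space, while the others control the remaining directions.

**Contributions.**

- We obtain both existence theorems of Park et al. under a weaker hypothesis, without isolation or analyticity, and with a sharp lower bound on the measure of the set of radii (Theorem 2.3).
- We replace the maximizer by a non-contractible sublevel set (Theorem 2.5). This applies to tanh networks of any depth and width that have a local minimizer better than the best constant predictor (Corollary 2.6).
- We prove that a fixed two-layer network on a fixed dataset has attracting hallucinated minimizers at every radius (Theorem 3.1).
- We show that the condition on the inputs required for tanh cannot be removed (Theorem 3.2).

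### 1.1 Related work

**Non-stationary limits of SAM.** The closest work is Park et al. (2025). We use their definition and their observation that it suffices to find a gradient pointing at a minimizer. They also prove local attraction under an eigenvalue condition, which they do not establish for a network. Our Lemma B.1 is a least-squares variant of that argument. Earlier, Si and Yun (2023) gave, for each $\rho$, a one-dimensional sinusoid on which SAM converges to a non-stationary point. Their function depends on $\rho$, whereas our loss is fixed before $\rho$ is chosen. They and Adly and Le (2026) also bound the limiting gradient size by $\rho$ times a global smoothness constant. The losses in Theorem 3.1 have no finite such constant.

**Critical points on spheres.** Obtaining Lagrange multipliers by differentiating a spherical maximum is an idea of Schechter and Tintarev (1990); see also Ricceri (2008). Theorem 2.5 adapts the classical minimax and deformation method (Ambrosetti and Rabinowitz, 1973). Its use of the derivative of a monotone minimax value follows Struwe (1988).

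**Network constructions.** The sign and permutation symmetries used below are classical (Chen et al., 1993). Assigning a batch of inputs to a hyperplane and a pair of neurons goes back to the memorization construction of Baum (1988); see also Bubeck et al. (2020).

### 1.2 Notation and terminology

Norms are Euclidean or operator norms. We write $DR$ for the Jacobian of a map $R$, $\operatorname{Leb}$ for Lebesgue measure, and $\mathbf 1$ for the all-ones vector. Once a minimizer $x_\star$ is fixed, $B_r$ is the closed ball of radius $r$ around it and $\mathbf n(x)=(x-x_\star)/\|x-x_\star\|$. A map is *null-homotopic* if it can be deformed continuously to a constant. A set is *contractible* if its identity map is null-homotopic.

## 2 Existence without local maximizers

**Definition 2.1** (Park et al., 2025). A point $x$ is a *hallucinated minimizer* at radius $\rho$ if $\nabla f(x)\ne0$, $\nabla f(x^+)=0$, and $x$ locally minimizes $f^{\mathrm{SAM}}(x):=f(x^+)$.

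**Definition 2.2** (Anchored points). Let $x_\star$ be a local minimizer of $f\in C^1$. A point $x\neq x_\star$ is *anchored at* $x_\star$ if $\nabla f(x)=-\lambda\mathbf n(x)$ for some $\lambda>0$. Let $\mathcal R(x_\star)$ be the set of distances $\|x-x_\star\|$ of anchored points.

**Why anchored points suffice.** At radius $\rho=\|x-x_\star\|$, an anchored point satisfies $x^+=x_\star$. Since $u$ is continuous near $x$, nearby points are perturbed to points near $x_\star$, where $f\ge f(x_\star)$. Hence hallucinated minimizers exist at every $\rho\in\mathcal R(x_\star)$. This set is a countable union of compact sets, so it is measurable.

### 2.1 A quantitative theorem for peaks

We first show the method in the setting of Park et al.

**Theorem 2.3.** *Let $f\in C^1$ have a local minimizer $x_\star$. Let $U$ be a nonempty bounded open set with*

$$H:=\max_{\overline U}f-\max_{\partial U}f>0,$$

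*and let $x^\bullet$ maximize $f$ on $\overline U$. Then $\mathcal R(x_\star)$ contains an open subset of $(\|x^\bullet-x_\star\|,\infty)$ of measure at least $H/\max_{\overline U}\|\nabla f\|$.*

*Sketch of proof.* Maximize $f$ over the points of $\overline U$ at distance at least $r$ from $x_\star$. After truncation at $\max_{\partial U}f$, this value is Lipschitz in $r$ and falls by $H$. Each radius where its derivative is negative is interior to $\mathcal R(x_\star)$. Appendix A.1 gives the full proof. ∎

Taking $U$ to be a small neighborhood of an isolated maximizer, or of a bounded local maximizer set, recovers both theorems of Park et al.

The constant is optimal. Take a function on $\mathbb R$ whose only critical points are minima $f(\pm1)=0$ and a maximum $f(0)=1$, with $|f'|\le1+\varepsilon$ on $[-1,1]$. Then $\mathcal R(1)=(1,2)$, while the bound is at least $1/(1+\varepsilon)$.

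Even this weaker hypothesis excludes the usual network losses.

**Proposition 2.4.** *If a continuous $f$ is convex on every line parallel to some $v\ne0$, then $\max_{\overline U}f=\max_{\partial U}f$ for every nonempty bounded open $U$.*

*Proof.* Each point of $U$ lies on a segment parallel to $v$ with both endpoints in $\partial U$. ∎

With $v$ the direction of an output bias, this covers the squared and cross-entropy losses, with or without weight decay.

### 2.2 Existence from a non-contractible sublevel set

By Whitehead's theorem, a nonempty open set $\Omega\subseteq\mathbb R^d$ is contractible if every continuous map $S^j\to\Omega$, $j\ge0$, is null-homotopic (Hatcher, 2002, Theorem 4.5). This provides the map $\gamma_0$ in the next statement.

**Theorem 2.5.** *Let $f\in C^1$ have a local minimizer $x_\star$. Suppose that $\Omega=\{f<c\}$ is not contractible for some $c>f(x_\star)$. Choose a continuous $\gamma_0:S^j\to\Omega$ that is not null-homotopic, and set*

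$$a=\max f\circ\gamma_0,\qquad r_1=\max\|\gamma_0-x_\star\|,\qquad L=\max_{B_{r_1}}\|\nabla f\|.$$

1. *We have $\operatorname{Leb}\big(\mathcal R(x_\star)\cap(0,r_1)\big)\ge(c-a)/L>0$.*
2. *Let $b\in(a,c)$, and suppose no critical point of $f$ in $B_{r_1}$ has value $b$. Then some anchored point $x$ has $f(x)=b$, and $\|x-x_\star\|$ is interior to $\mathcal R(x_\star)$.*

*If $f\in C^d$, part 2 applies to almost every $b\in(a,c)$, so $\mathcal R(x_\star)$ contains an interval.*

*Sketch of proof.* Deform $\gamma_0$ within $\Omega$ into $B_r$, keeping its highest loss as low as possible. This is impossible for small $r$, and costs at most $a$ at $r=r_1$. The optimal cost can decrease with $r$ only when the sphere $\partial B_r$ carries an anchored point. Appendix A.2 gives the full proof. ∎

**Corollary 2.6.** *Let $f\in C^d$ be invariant under a group of linear maps of prime-power order. Let $c_0$ be the infimum of $f$ over the points fixed by the whole group. If $x_\star$ is a local minimizer with $f(x_\star)<c_0$, then $\mathcal R(x_\star)$ contains an interval. Moreover, almost every $b\in(f(x_\star),c_0)$ is the loss of a point anchored at $x_\star$.*

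The proof is in Appendix A.3.

**Consequences for deep networks.** Consider a fully connected network of any depth with a smooth loss, on any finite dataset. The objective may include weight decay.

- With tanh activations, negate all weights and biases entering the last hidden layer and all weights leaving it. This symmetry has order two, and its fixed networks have constant output. The corollary thus applies to every local minimizer whose objective is below the best loss of a constant predictor.
- With any smooth activation, suppose a hidden layer has prime-power width, such as $128$, and permute its neurons cyclically. The corollary applies to every local minimizer whose objective is below the infimum over networks in which those neurons are identical.

In both cases, as $\rho$ varies, hallucinated minimizers occur at losses arbitrarily close to $f(x_\star)$. They are not confined to high-loss regions.

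## 3 Attracting hallucinated minimizers at every radius

The example after Theorem 2.3 shows that a general landscape need only give a bounded interval of radii away from zero. Networks give much more.

Fix distinct inputs $z_1,\dots,z_n\in\mathbb R^p$, with $n\ge2$, and labels $y\in\mathbb R^n$. Let $Z$ have rows $\bar z_i=(z_i,1)$, and put $\phi(w)=\sigma(Zw)$, with the activation $\sigma$ applied entrywise. The two-layer network and its loss are

$$
F(x)=\beta\mathbf 1+\sum_{j=1}^m a_j\phi(w_j),\qquad f(x)=\tfrac12\|F(x)-y\|^2, \tag{2}
$$

where all parameters $x=(\beta,a_1,w_1,\dots,a_m,w_m)$ are trained.

Let $1\le\ell<n$ be such that any $\ell+1$ inputs are affinely independent. One may always take $\ell=1$. For $n>p$ inputs in general position, one may take $\ell=p$.

### 3.1 Every radius admits an attractor

**Theorem 3.1.** *Let $m\ge2\lceil n/\ell\rceil+3$, and assume one of the following:*

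- *(a) $\sigma$ is GELU or SiLU;*
- *(b) $\sigma=\tanh$ and the inputs are affinely dependent, as they always are when $n\ge p+2$.*

*Then, for every $y\in\mathbb R^n$, every $\rho>0$ and every $\Gamma>0$, there are a nonempty open set $W$ and $\eta_0>0$ with the following property. For all $x_0\in W$ and $0<\eta\le\eta_0$, the iterates (1) converge linearly to a hallucinated minimizer $x_\infty$ with*

$$f(x_\infty^+)=0\qquad\text{and}\qquad f(x_\infty)>\Gamma.$$

*Sketch of proof.* Rescaling the loss leaves $x\mapsto x^+$ unchanged. We may therefore study simpler models, obtained as rescaled limits of the network at large weights. Stable hallucinated minimizers of a limit persist in the network.

In case (a), one neuron steps across the minimum of $\sigma$. In case (b), an affine dependence $\alpha$ creates a critical point of $w\mapsto\langle\alpha,\phi(w)\rangle$. One neuron near this point overshoots, which makes the ascent step lower the loss. A second neuron, with larger curvature of the opposite sign, provides stability. A third uses up the rest of the length $\rho$. The remaining neurons control the directions in $\alpha^\perp$. Appendices B.1–B.3 give the full proof. ∎

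**On the width.** For inputs in general position with $1\ll p\ll n$, the theorem needs about $2n$ parameters. With fewer than $n$ parameters, the image of $F$ is a null set, so $f(x^+)=0$ is impossible for almost all labels. In this regime the width is optimal up to a factor of about two.

**On the size of the weights.** The attractors we construct have large weights, and $\eta_0$ is correspondingly small. We make no claim about how often a standard random initialization reaches them.

### 3.2 Affine dependence is necessary for tanh

**Theorem 3.2.** *Let $\sigma=\tanh$, with any width $m$. Suppose the inputs are affinely independent and $y_1,\dots,y_n$ are linearly independent over $\mathbb Q$. Then there is $\rho_0>0$ such that, for $0<\rho<\rho_0$, no point satisfies both $\nabla f(x)\ne0$ and $f(x^+)=0$.*

The proof is in Appendix B.4.

**Interpretation.** The label condition holds for almost every $y$. For such labels and the widths of Theorem 3.1, a tanh network has hallucinated minimizers of zero surrogate loss at every radius *if and only if* its inputs are affinely dependent.

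## 4 Conclusion

Hallucinated minimizers require neither a local maximizer nor a large radius. The topology of a sublevel set can force them, and symmetry produces that topology in deep networks. In mildly overparameterized two-layer regression, they attract open sets of initializations at every radius.

Our results concern full-batch SAM and differentiable losses. Extending Theorem 3.1 to cross-entropy or ReLU remains open, as does estimating the probability of these basins under standard initialization.

## A Omitted details for Section 2

### A.1 Full proof of Theorem 2.3

Put $r_0=\|x^\bullet-x_\star\|$, $r_1=\max_{\overline U}\|x-x_\star\|$, $b_0=\max_{\partial U}f$ and $L=\max_{\overline U}\|\nabla f\|$. For $r\in[r_0,r_1]$, define

$$\psi(r)=\max\Big\{b_0,\ \max\{f(x):x\in\overline U,\ \|x-x_\star\|\ge r\}\Big\}.$$

This function is nonincreasing and $\psi(r_0)=b_0+H$. The points of $\overline U$ farthest from $x_\star$ lie in $\partial U$, so $\psi(r_1)=b_0$.

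The function $\psi$ is $L$-Lipschitz. Indeed, let $r<r'$ and $\psi(r)>b_0$. Move a maximizer for $r$ radially outward until it has distance at least $r'$ or meets $\partial U$. It travels at most $r'-r$, and its final value is at most $\psi(r')$.

Suppose $r\in(r_0,r_1)$ and $\psi'(r)<0$. Then $\psi(r)>b_0$, so every maximizer $x$ for $r$ lies in $U$. It also lies on $\partial B_r$, since otherwise $\psi$ would be constant just to the right of $r$. For small $t$ of either sign, $f(x+t\mathbf n(x))\le\psi(r+t)$, with equality at $t=0$. Therefore

$$\langle\nabla f(x),\mathbf n(x)\rangle=\psi'(r)<0.$$

By continuity of $\psi$, every limit of maximizers for radii $r'\to r$ is a maximizer for $r$. By compactness, for all $r'$ near $r$, every maximizer $x'$ for $r'$ lies in $U$ and has negative radial derivative. As $x'$ is not critical, its constraint is active: $x'\in\partial B_{r'}$. The Lagrange condition then shows that $x'$ is anchored. Thus $r$ is interior to $\mathcal R(x_\star)$, and

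$$H=\int_{r_0}^{r_1}|\psi'|\le L\cdot\operatorname{Leb}\big(\operatorname{int}\mathcal R(x_\star)\cap(r_0,r_1)\big).\qquad∎$$

### A.2 Full proof of Theorem 2.5

Call $\gamma:S^j\to\Omega\cap B_r$ *admissible for $r$* if it is homotopic to $\gamma_0$ in $\Omega$. With $\inf\varnothing=\infty$, define

$$\psi(r)=\min\Big\{c,\ \inf_{\gamma\text{ admissible for }r}\max f\circ\gamma\Big\},\qquad 0<r\le r_1.$$

This function is nonincreasing and $\psi(r_1)\le a$. For small $r$, the convex set $B_r$ lies in $\Omega$, so no map is admissible and $\psi(r)=c$.

The function $\psi$ is $L$-Lipschitz. For $r'<r$, we need $\psi(r')\le\psi(r)+L(r-r')$, which is trivial unless the right side is below $c$. In that case, slide a nearly optimal map radially into $B_{r'}$. Its values rise by at most $L(r-r')$, so the homotopy stays in $\Omega$ and gives the inequality.

**Part 1.** Since $\int_0^{r_1}|\psi'|\ge c-a$, it suffices to show that $\psi'(r)<0$ implies $r\in\mathcal R(x_\star)$. Suppose instead that $\psi'(r)=-2\lambda<0$ and $r\notin\mathcal R(x_\star)$. In particular, $\psi(r)<c$.

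Let $\tau=\nabla f-\langle\nabla f,\mathbf n\rangle\mathbf n$. There is no anchored point on $\partial B_r$, so $\tau\neq0$ on the compact subset of $\partial B_r$ where $-\langle\nabla f,\mathbf n\rangle\ge\lambda$. For a large constant $T$, the continuous field $V=-\mathbf n-T\tau$ therefore satisfies

$$\langle\nabla f,V\rangle=-\langle\nabla f,\mathbf n\rangle-T\|\tau\|^2<\lambda\quad\text{on }\partial B_r.$$

For small $\varepsilon>0$, put $t(x)=\max\{0,\|x-x_\star\|-r+\varepsilon\}$. Move each $x\in B_r$ along the segment to $x+t(x)V(x)$, leaving $B_{r-\varepsilon}$ fixed. By uniform continuity, $f$ rises by at most $\lambda\varepsilon$ along these segments. A point that moves ends at squared distance $(r-\varepsilon)^2+t(x)^2T^2\|\tau(x)\|^2$ from $x_\star$.

When $\psi(r)+\lambda\varepsilon<c$, this deformation keeps nearly optimal maps in $\Omega$. Hence, for a constant $C$,

$$\psi(r-\varepsilon+C\varepsilon^2)\le\psi(r)+\lambda\varepsilon.$$

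Letting $\varepsilon\to0$ contradicts $\psi'(r)=-2\lambda$.

**Part 2.** We claim that whenever $\psi(r)<c$, some $x\in B_r$ with $f(x)=\psi(r)$ is either critical or an anchored point of $\partial B_r$.

Let $\Pi$ be the projection onto $B_r$, and now set $V(x)=\Pi(x-\nabla f(x))-x$ on $B_r$. The projection inequality gives $\langle\nabla f,V\rangle\le-\|V\|^2$. The zeros of $V$ are exactly the two kinds of points in the claim.

If the claim fails, compactness gives $0<\delta<(c-\psi(r))/2$ such that $\langle\nabla f,V\rangle\le-2\delta$ on the band $\{x\in B_r:|f(x)-\psi(r)|\le\delta\}$. For small $\varepsilon\in(0,1)$, the homotopy $x+tV(x)$, $0\le t\le\varepsilon$, stays in $B_r$ and raises $f$ by at most $\delta/2$. Its final map lowers $f$ by at least $\varepsilon\delta$ on the band. Apply it to an admissible map with maximum below $\psi(r)+\varepsilon\delta$. The homotopy stays in $\Omega$ and produces an admissible map with maximum below $\psi(r)$. This contradiction proves the claim.

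The set $\mathcal C$ of values of $f$ at its critical points in $B_{r_1}$ is compact. Hence

$$\{r\in(0,r_1):\psi(r)\in(a,c)\setminus\mathcal C\}$$

is open. By the claim, each of its radii carries an anchored point of loss $\psi(r)$. Since $\psi$ takes every value in $(a,c)$, part 2 follows. If $f\in C^d$, then $\mathcal C$ is null by the Morse–Sard theorem. ∎

### A.3 Proof of Corollary 2.6

Smith's fixed point theorem states that a group of prime-power order acting smoothly on a contractible finite-dimensional manifold has a fixed point (Bredon, 1972, Chapter III). For $c\in(f(x_\star),c_0)$, the set $\{f<c\}$ is nonempty, open and invariant, and has no point fixed by the group. It is therefore not contractible.

Theorem 2.5 gives an interval of radii. It also gives $a_c<c$ such that almost every level in $(a_c,c)$ is attained by an anchored point. The union of these intervals has a countable subcover, so almost every level in the union is attained. If $c<c'$ both lie outside the union, then $a_{c'}\ge c$, so their intervals are disjoint. Only countably many points of $(f(x_\star),c_0)$ can therefore lie outside the union. ∎

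## B Omitted details for Section 3

### B.1 Stable points and limit models

Fix $\rho>0$. For any smooth map $R$ with values in $\mathbb R^n$, consider $f=\frac12\|R\|^2$ and $\Phi(x)=x^+$. Where $\nabla f\neq0$,

$$D\Phi=I+\frac{\rho}{\|\nabla f\|}(I-uu^\top)\nabla^2f. \tag{3}$$

Call $x$ a *stable point* of $R$ if $\nabla f(x)\ne0$, $R(x^+)=0$, and the matrix

$$S=DR(x^+)\,D\Phi(x)\,DR(x^+)^\top$$

satisfies $\langle e,Se\rangle>0$ for all $e\ne0$. We write $\mathcal E=R\circ\Phi$.

**Lemma B.1** (Attraction). *Let $V$ be a neighborhood of a stable point $x$. There are an open set $W\ni x$ and $\eta_0>0$ such that, for $x_0\in W$ and $0<\eta\le\eta_0$, SAM converges linearly to a hallucinated minimizer $x_\infty\in V$ with $f(x_\infty^+)=0$.*

*Proof.* Choose a closed ball in $V$, of radius $\delta$ around $x$, on which $\nabla f\ne0$. Shrinking it, choose $\lambda,C>0$ such that for all $x',x''$ in the ball:

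- the matrix $D\mathcal E(x')DR(\Phi(x''))^\top$ has norm at most $C$ and symmetric part at least $\lambda I$;
- $\|DR(\Phi(x''))\|\le C$.

Set $\eta_0=\lambda/C^2$. Let $W$ consist of the points $x_0$ of the ball with $\|x_0-x\|+2C\|\mathcal E(x_0)\|/\lambda<\delta$.

Write $e_k=\mathcal E(x_k)$, so that $x_{k+1}=x_k-\eta DR(x_k^+)^\top e_k$. If both iterates lie in the ball, integrating $D\mathcal E$ between them gives

$$\|e_{k+1}\|^2\le(1-2\eta\lambda+\eta^2C^2)\|e_k\|^2\le(1-\eta\lambda)\|e_k\|^2.$$

By induction, the $k$th step has length at most $\eta C(1-\eta\lambda/2)^k\|e_0\|$. These bounds sum to $2C\|e_0\|/\lambda$, so the iterates never leave the ball and converge linearly. The limit has $\mathcal E(x_\infty)=0$ and $\nabla f(x_\infty)\ne0$. Since $f\ge0$, it is a hallucinated minimizer. ∎

Call $R$ a *limit model* of the network if there are parameter vectors $x_A$ such that

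$$R_A(x):=\frac{F(x_A+x)-y}{A}\longrightarrow R(x)\qquad(A\to\infty)$$

in $C^2$ on compact sets. We describe $x_A$ by giving the *center* $(a_j,w_j)$ of each neuron. Unused neurons and the output bias are centered at zero, and their contributions vanish in the limit. Variables on which $R$ does not depend affect neither its perturbation nor $S$, so we omit them.

**Lemma B.2** (Transfer). *If a limit model has a stable point at radius $\rho$, then the conclusion of Theorem 3.1 holds at that radius for every $\Gamma$.*

*Proof.* Let $x$ be the stable point and put $J_+=DR(x^+)$. The maps $\mathcal E_A$ associated with $R_A$ converge to $\mathcal E$ in $C^1$ near $x$. The map $e\mapsto\mathcal E(x+J_+^\top e)$ vanishes at $0$ and has invertible derivative $S$ there. Thus, on any sufficiently small closed ball around $0$,

$$e\mapsto e-S^{-1}\mathcal E_A(x+J_+^\top e)$$

is a contraction of the ball into itself for large $A$. This gives zeros $x'_A\to x$ of $\mathcal E_A$. Their matrices converge to $S$, so they are stable for large $A$.

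Stability is preserved by translating the variables and by multiplying the residual by $A$. Hence $x_A+x'_A$ is a stable point of $F-y$. Its loss $\frac12A^2\|R_A(x'_A)\|^2$ tends to infinity, because $R(x)\ne0$. Apply Lemma B.1 with $V=\{f>\Gamma\}$. ∎

### B.2 Proof of Theorem 3.1 for GELU and SiLU

These activations are $\sigma(t)=t\,P(t)$, where $P$ is the standard normal or the logistic distribution function. We use two properties.

First, $\sigma(t)-\max\{t,0\}$ and its first two derivatives tend to zero as $|t|\to\infty$. Second, there is $t_0$ with $\sigma'<0$ on $(-\infty,t_0)$ and $\sigma'>0$ on $(t_0,\infty)$. Indeed, $\sigma'$ has the sign of $t+P(t)/P'(t)$, which increases from $-\infty$ to $\infty$.

**The limit model.** Order the inputs along a direction in which their projections are distinct. Split $\{2,\dots,n\}$ into $k=\lceil(n-1)/\ell\rceil$ consecutive groups $I_1,\dots,I_k$, each of size at most $\ell$.

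For each $j$, choose $\omega_j$ with $\langle\bar z_i,\omega_j\rangle$ positive for $i\ge\min I_j$ and negative otherwise. Center two neurons at $(\pm A,\sqrt A\,\omega_j)$. If their inner weights are displaced by $v_j$ and $v_j'$, their joint limit has $i$th entry $\langle\bar z_i,v_j-v'_j\rangle$ for $i\ge\min I_j$, and zero otherwise. Displacements of their output weights contribute only $O(A^{-1/2})$.

The rows $\bar z_i$ within each group are independent. By block triangularity, the pairs together give a linear map $Mv$ with range $e_1^\perp$, where $e_1$ is the first coordinate vector.

Choose $\omega$ and $\omega'$ with $\langle\bar z_1,\omega\rangle=0$, $\langle\bar z_1,\omega'\rangle=1$, and negative inner products with all other $\bar z_i$. For any $c\in\mathbb R$, two further neurons centered at $(A,\sqrt A\,\omega)$ and $(-c\sqrt A,\sqrt A\,\omega')$ complete the limit model

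$$R(w,v)=\big(\sigma(\langle\bar z_1,w\rangle)-c\big)e_1+Mv.$$

It uses $2k+2\le m$ neurons.

**A stable point.** Put $\delta=\rho\|\bar z_1\|$. Choose $t<t_0$ so close to $t_0$ that $t+\delta>t_0$ and $c:=\sigma(t+\delta)>\sigma(t)$. Take $x=(w,0)$ with $\langle\bar z_1,w\rangle=t$. Then

$$\nabla f(x)=\big((\sigma(t)-c)\sigma'(t)\bar z_1,\ 0\big)$$

is a positive multiple of $(\bar z_1,0)$. The perturbation moves $t$ to $t+\delta$, so $R(x^+)=0$.

The Hessian of $f$ is block diagonal. Its $w$-block is a multiple of $\bar z_1\bar z_1^\top$, and its $v$-block is $M^\top M$. By (3),

$$D\Phi(x)=\operatorname{diag}\big(I,\ I+\rho M^\top M/\|\nabla f(x)\|\big)\succeq I.$$

Since $\sigma'(t+\delta)\ne0$, the matrix $DR(x^+)$ is onto. Thus $x$ is stable, and Lemma B.2 applies. ∎

### B.3 Proof of Theorem 3.1 for tanh

The proof uses three large parameters, chosen in order: $N$ in Step 2, $K$ in Steps 3 and 4, and finally $A$ in Lemma B.2.

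**Step 1: the limit model.** Let $I_0$ index a minimal affinely dependent set of inputs. Then $|I_0|\ge\ell+2\ge3$. The vectors of $\ker Z^\top$ supported on $I_0$ are the multiples of a unit vector $\alpha$, whose entries on $I_0$ are all nonzero.

Split the other indices into groups $I_1,\dots,I_k$ of size at most $\ell$, with $0\le k\le\lceil n/\ell\rceil-1$. For $j\ge1$, no $\bar z_i$ with $i\notin I_j$ lies in the span of the rows indexed by $I_j$. We can therefore choose $\omega_j$ such that $\langle\bar z_i,\omega_j\rangle=0$ exactly when $i\in I_j$.

For $K>0$, center one neuron at $(KA,0)$, and two at $(\pm KA,A\omega_j)$ for each $j\ge1$. Outside $I_j$, the two neurons saturate and cancel. The joint limit is $K\Lambda(v)$, where

$$\Lambda(v)=\phi(v_0)+\sum_{j=1}^kP_j\big(\phi(v_j)-\phi(v_j')\big)$$

and $P_j$ is the coordinate projection onto $I_j$. The map $\Lambda$ is odd and analytic.

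Put $M=D\Lambda(0)$. The equation $M^\top e=0$ says that $Z^\top e=0$ and $Z^\top P_je=0$ for every $j\ge1$. The latter conditions hold exactly when $e$ is supported on $I_0$. Hence

$$\ker M^\top=\mathbb R\alpha,\qquad\operatorname{range}M=\alpha^\perp. \tag{4}$$

Choose a hyperplane that contains no input and separates one point of $I_0$, with index $i_0$, from the rest of $I_0$. Let $\omega_0$ define it, and put $\chi=\operatorname{sign}(Z\omega_0)$. Since $\sum_i\alpha_i=0$, we have $\langle\alpha,\chi\rangle=\pm2\alpha_{i_0}\ne0$.

Add one neuron centered at $(cA,A\omega_0)$ and three centered at $(a_jA,0)$. With $2k+5\le m$ neurons, we obtain the limit model

$$R(w,v)=G(w)+K\Lambda(v)+c\chi,\qquad G(w)=\sum_{j=1}^3a_j\phi(w_j). \tag{5}$$

The constants $a_1,a_2,a_3,K,c$ are still free.

**Step 2: choosing the three neurons.** For a single neuron, let $h=\langle\alpha,\phi\rangle$. At $\bar w=(0,\dots,0,1)$ we have $Z\bar w=\mathbf 1$, so

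$$\nabla h(\bar w)=\sigma'(1)Z^\top\alpha=0,\qquad Q:=\nabla^2h(\bar w)=\sigma''(1)Z^\top\operatorname{diag}(\alpha)Z.$$

The matrix $Q$ is nonzero. Indeed, $\sigma''(1)\neq0$, and the form $\sum_{i\in I_0}\alpha_it_i^2$ is nondegenerate, so it cannot vanish on a subspace of dimension greater than $|I_0|/2$. The range of $Z$, restricted to the coordinates in $I_0$, has dimension $|I_0|-1>|I_0|/2$.

Fix a unit eigenvector $\hat w$ of $Q$ with eigenvalue $q\ne0$. Fix $w_3$ with $\nabla h(w_3)\ne0$, and put $E=2+2\rho\sqrt n/\|\nabla h(w_3)\|$. For large $N$, set

$$\lambda_1=-N^2,\qquad\delta_1=\frac{2\sqrt E}{N},\qquad\lambda_2=2N^2,\qquad\delta_2=\frac{\sqrt E}{N},$$

$$a_j=\frac{\lambda_j}{q},\qquad w_j=\bar w+\frac{\delta_j}{\lambda_j}\hat w\qquad(j=1,2).$$

These values are chosen so that

$$\tfrac12\sum_{j=1}^2\lambda_j\delta_j^2=-E,\qquad\sum_{j=1}^2\lambda_j^3\delta_j^2=4EN^4. \tag{6}$$

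Write $w=(w_1,w_2,w_3)$ and $g=\langle\alpha,G\rangle$, and define

$$\Delta=\nabla g(w),\qquad\gamma=\nabla g(w+\Delta),\qquad B=\nabla^2g(w).$$

The matrix $B$ is block diagonal. For the blocks $j=1,2$, Taylor expansion at $\bar w$ gives

$$\Delta_j=\delta_j\hat w+O(N^{-4}),\qquad\gamma_j=\lambda_j\delta_j\hat w+O(1),\qquad B_j=a_jQ+O(N^{-1}),$$

$$a_j\big(h(w_j+\Delta_j)-h(w_j)\big)=\tfrac12\lambda_j\delta_j^2+O(N^{-1}).$$

Choose

$$a_3=\frac{\big(\rho^2-\|\Delta_1\|^2-\|\Delta_2\|^2\big)^{1/2}}{\|\nabla h(w_3)\|}.$$

Then $\|\Delta\|=\rho$, and $\Delta_3,\gamma_3,B_3$ are $O(1)$. Since $|h|\le\sqrt n$, the third neuron changes $g$ by at most $E-2$. For large $N$, the first identity in (6) therefore gives

$$\mu_0:=g(w)-g(w+\Delta)\in[1,2E].$$

The Taylor remainder $T:=DG(w)\Delta-G(w+\Delta)+G(w)$ is $O(\sum_j|a_j|\|\Delta_j\|^2)=O(1)$. The expansions and the second identity in (6) also give

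$$\langle\gamma,B\gamma\rangle=4EN^4+O(N^3),\qquad\langle\Delta,\gamma\rangle=O(1),\qquad\langle\Delta,B\gamma\rangle=O(N^2).$$

We now fix $N$ so large that

$$\langle\gamma,B\gamma\rangle-\frac{\langle\Delta,\gamma\rangle\langle\Delta,B\gamma\rangle}{\rho^2}-\frac{\langle\Delta,\gamma\rangle^2\|T-\mu_0\alpha\|^2}{2\mu_0\rho^4}>0. \tag{7}$$

From here on, implied constants may depend on $N$ but not on $K$.

**Step 3: an exact solution.** Put $\kappa=1/K$. For unknowns $t,c,\mu\in\mathbb R$ and $\nu,\zeta\in\alpha^\perp$, define

$$x=(w,\kappa M^\top\nu),\qquad s=t\alpha+\kappa^2\zeta,\qquad\widehat\Delta=DR(x)^\top s.$$

We will solve

$$\|\widehat\Delta\|^2=\rho^2,\qquad R(x)=\mu s,\qquad R(x+\widehat\Delta)=0. \tag{8}$$

Since $\Lambda$ is odd and $M^\top\alpha=0$, there is an analytic map $\Psi$ with $D\Lambda(\kappa M^\top\nu)^\top\alpha=\kappa^2\Psi(\kappa,\nu)$. Thus

$$\widehat\Delta=\Big(DG(w)^\top s,\ \ \kappa\big[t\Psi(\kappa,\nu)+D\Lambda(\kappa M^\top\nu)^\top\zeta\big]\Big).$$

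Also, $\kappa^{-1}\Lambda(\kappa v)$ extends analytically to $\kappa=0$, with value $Mv$. The system (8) therefore extends analytically to $\kappa=0$, where it reads

$$
\begin{aligned}
t^2\rho^2&=\rho^2,\\
G(w)+MM^\top\nu+c\chi&=\mu t\alpha,\\
G(w+t\Delta)+MM^\top(\nu+\zeta)+tM\Psi(0,\nu)+c\chi&=0.
\end{aligned}
$$

By (4), we can solve these equations in the following order.

1. The first equation is solved by $t=1$.
2. The $\alpha$-component of the third determines $c$, because $\langle\alpha,\chi\rangle\ne0$.
3. The $\alpha$-component of the second gives $\mu=\mu_0$.
4. The $\alpha^\perp$-component of the second determines $\nu$, because $MM^\top$ is invertible on $\alpha^\perp$.
5. The $\alpha^\perp$-component of the third determines $\zeta$.

In this order, the Jacobian with respect to $(t,c,\mu,\nu,\zeta)$ is block triangular with invertible diagonal blocks. The implicit function theorem gives a solution of (8) for all large $K$, converging to the one just found. In particular, $\mu>0$.

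Now $\nabla f(x)=DR(x)^\top R(x)=\mu\widehat\Delta\ne0$. Hence $x^+=x+\widehat\Delta$ and $R(x^+)=0$.

**Step 4: stability.** Write $J=DR(x)$, $J_+=DR(x^+)$ and $\widehat B=\nabla^2\langle s,R\rangle(x)$, with $s$ held fixed. Since $\nabla^2f(x)=J^\top J+\mu\widehat B$, formula (3) becomes

$$D\Phi(x)=I+\big(I-\rho^{-2}\widehat\Delta\widehat\Delta^\top\big)\big(\mu^{-1}J^\top J+\widehat B\big).$$

For a unit vector $e$, let $\xi=J_+^\top e$. Expand $\langle e,Se\rangle=\langle\xi,D\Phi(x)\xi\rangle$, discard the term $\|\xi\|^2$, and use

$$\rho^{-2}\langle\widehat\Delta,\xi\rangle\langle J\widehat\Delta,J\xi\rangle\le\tfrac12\|J\xi\|^2+\tfrac12\rho^{-4}\langle\widehat\Delta,\xi\rangle^2\|J\widehat\Delta\|^2.$$

This gives

$$
\langle e,Se\rangle\ge\frac{\|J\xi\|^2}{2\mu}+\left[\langle\xi,\widehat B\xi\rangle-\frac{\langle\widehat\Delta,\xi\rangle\langle\widehat\Delta,\widehat B\xi\rangle}{\rho^2}-\frac{\langle\widehat\Delta,\xi\rangle^2\|J\widehat\Delta\|^2}{2\mu\rho^4}\right]. \tag{9}
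$$

The $v$-components of $x$ and $x^+$ are $O(\kappa)$, and $\Lambda(v)-Mv$ vanishes to third order at zero. This has the following consequences, uniformly in $e$.

- The $v$-blocks of $J$ and $J_+$ are $KM+O(\kappa)$, and their $w$-blocks are bounded.
- We have $\xi_w=O(1)$, $\xi_v=KM^\top e+O(\kappa)$ and $\langle\widehat\Delta,\xi\rangle=O(1)$.
- We have $J\xi=K^2MM^\top e+O(1)$.
- The matrix $\widehat B$ is block diagonal and bounded, and its $w$-block tends to $B$.

Moreover, (8) gives

$$J\widehat\Delta=\big[J\widehat\Delta-R(x^+)+R(x)\big]-\mu s\longrightarrow T-\mu_0\alpha,$$

because $K\Lambda$ contributes only $O(K\kappa^3)$ to this Taylor remainder.

Suppose that $\langle e,Se\rangle\le0$ for unit vectors $e=e_K$ along a sequence $K\to\infty$. Put $Y=K^2\|M^\top e\|$. Since $M$ is injective on the range of $M^\top$, we have $\|J\xi\|\ge c_1Y-O(1)$ for a constant $c_1>0$. Since $\|\xi_v\|\le\kappa Y+O(\kappa)$, the bracket in (9) is $O(1+\kappa^2Y^2)$. Thus (9) forces $Y$ to stay bounded.

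It follows that $\xi_v\to0$ and $M^\top e\to0$. By (4), along a subsequence $e\to\pm\alpha$, and hence $\xi\to\pm(\gamma,0)$. Also $\widehat\Delta\to(\Delta,0)$. The bracket in (9) then converges to the positive number in (7), a contradiction.

So $x$ is a stable point of (5) for all large $K$. Fix such a $K$ and apply Lemma B.2. ∎

### B.4 Proof of Theorem 3.2

Affine independence means that $Z^\top$ is injective. We first show that the Jacobian is uniformly nondegenerate on the set of interpolating parameters, which may be unbounded.

**Lemma B.3.** *Under the assumptions of Theorem 3.2, there is $c_1>0$ such that $\|DF(x)^\top s\|\ge c_1\|s\|$ for all $s$, whenever $F(x)=y$.*

*Proof.* Otherwise, there are interpolating parameters $x^{(k)}$ and unit vectors $s^{(k)}\to s$ with $DF(x^{(k)})^\top s^{(k)}\to0$. Suppress $k$ in the parameters, put $t_{ij}=\langle\bar z_i,w_j\rangle$, and let $I$ be the support of $s$. The derivatives in $\beta$, $a_j$ and $w_j$ give, respectively,

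$$\sum_is_i=0,\qquad\sum_is_i\sigma(t_{ij})\to0,\qquad a_j\sigma'(t_{ij})\to0\quad(i\in I).$$

The last statement uses the injectivity of $Z^\top$.

Pass to a subsequence on which each $t_{ij}$ has a fixed sign $\chi_{ij}\in\{\pm1\}$, counting zero as positive. Arrange also that each $a_j$ either tends to zero or stays away from zero. Let $\mathcal J$ index the neurons of the second kind. Since $1-|\sigma|\le1-\sigma^2=\sigma'$, we have

$$a_j\big(\sigma(t_{ij})-\chi_{ij}\big)\to0\qquad(i\in I,\ j\in\mathcal J). \tag{10}$$

In particular, $\sigma(t_{ij})\to\chi_{ij}$ for these indices. Thus $s$ is a nonzero solution of

$$s_i=0\ \ (i\notin I),\qquad\sum_is_i=0,\qquad\sum_i\chi_{ij}s_i=0\ \ (j\in\mathcal J).$$

This system has integer coefficients, so it has a nonzero rational solution $s'$. By (10), and because $a_j\to0$ for $j\notin\mathcal J$,

$$\langle s',y\rangle=\langle s',F(x^{(k)})\rangle=\sum_ja_j\sum_{i\in I}s'_i\sigma(t_{ij})\longrightarrow0.$$

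Hence $\langle s',y\rangle=0$, contrary to the assumption on the labels. ∎

*Proof of Theorem 3.2.* Suppose that $\nabla f(x)\ne0$ and $F(x^+)=y$. Fix $s=F(x)-y\neq0$, and put $g=\langle s,F\rangle$ and $h=\langle s,\phi\rangle$.

Since $|\sigma''|\le2\sigma'$ and $Z^\top$ is injective, $\|\nabla^2h\|$ is at most a constant times $\|\nabla h\|$. Also $\|\nabla h\|\le\|Z\|\|s\|$. The nonzero blocks of $\nabla^2g$ are $a_j\nabla^2h(w_j)$ and the mixed blocks $\nabla h(w_j)$. As $a_j\nabla h(w_j)$ is a block of $\nabla g$, we obtain

$$\|\nabla^2g\|\le C\big(\|\nabla g\|+\|s\|\big)$$

everywhere, with $C$ depending only on $Z$. For $\|x'-x^+\|\le\rho$, Grönwall's inequality and Lemma B.3 give

$$\|\nabla g(x')-\nabla g(x^+)\|\le(e^{C\rho}-1)(1+c_1^{-1})\|\nabla g(x^+)\|.$$

Choose $\rho_0$ so that the factor on the right is at most $1/3$ for $\rho<\rho_0$. Any two gradients of $g$ in this ball then have positive inner product.

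The vector $x^+-x$ is a positive multiple of $\nabla f(x)=\nabla g(x)$. Thus $g$ increases along the segment from $x$ to $x^+$. But $g(x^+)-g(x)=-\|s\|^2<0$, a contradiction. ∎
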